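# Convergence and Divergence of Relational Credal Networks in Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether lower and upper probabilities in a relational credal network approach a limit as the domain grows. We consider the combination functions NoisyOR, Max, Min and Mean, with interval assessments inside $(0,1)$ at root nodes. Inferences are always stable: assessments of width $w$ yield intervals of width $O(w)+o(1)$. They converge, at an explicit rate, unless an imprecise relation of arity at least two feeds a Mean that feeds a Max or a Min. In that case convergence can fail for intervals of any positive width, even though every precise network with parameters in those intervals converges. Upper probabilities can then oscillate with amplitude proportional to $w$, they can follow any first-order spectrum, and their limits cannot be approximated by any algorithm even when they exist.

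## 1 INTRODUCTION

This paper studies how the conclusions of an imprecise relational model depend on the number of objects in its domain.

Relational credal networks were proposed by Cozman, de Campos, Ide and Rocha [4], who attached sets of probabilities to Jaeger's relational Bayesian networks [7]. Their language has combination functions such as NoisyOR, Max, Min and Mean, and its meaning is given by the strong extension of the grounded network. One of their aims was to avoid *inferential vacuousness*, the tendency of a few interval assessments to produce very wide conclusions. They supported this aim with an example on three objects.

A relational model, however, is meant to apply to domains of every size, and the size is often known only roughly. Precise models deal with this through convergence laws, which say that all large domains give nearly the same answer. In a credal model each ground atom has its own free parameter, so the set of measures keeps gaining dimensions. Do the inferred intervals stay narrow? Do their endpoints converge?

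We show that narrow assessments give narrow conclusions, and we determine exactly which combination functions and arities guarantee convergence. Sections 2 and 3 describe the models and earlier work, and Section 4 states the results. Sections 5 and 6 prove the positive and the negative results. Section 7 gives a two-node example, and Section 8 concludes.

## 2 RELATIONAL BAYESIAN NETWORKS AND CONVERGENCE LAWS

Domains are sets $[n]=\{1,\dots,n\}$. A *probability formula* is built from rational constants in $[0,1]$, atoms $r(\bar x)$ and equalities $x=y$ (both valued in $\{0,1\}$), by the operations

$$F_1F_2+(1-F_1)F_3,\qquad \max(F_1,F_2),\qquad \min(F_1,F_2),\qquad M\{G\mid z\}.$$

Here $M$ is one of the *combination functions* Mean, Max, Min and NoisyOR, where $\mathrm{NoisyOR}\{p_i\}=1-\prod_i(1-p_i)$. The variable $z$ ranges over the elements distinct from the values of the free variables of $M\{G\mid z\}$.

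For Max, Min and NoisyOR this convention costs nothing, as the omitted terms can be restored with the first three operations. In particular, every first-order formula is expressible. For Mean the convention is a restriction: it prevents a formula from defining the probability $1/n$. Such probabilities lead to sparse random structures, which have their own convergence problems [16].

A *relational Bayesian network* is a directed acyclic graph on finitely many relations, in which each relation $r$ has a formula $F_r(\bar x)$ over its parents. Given the preceding relations, the ground atoms $r(\bar u)$ are independent, and each is true with probability $F_r(\bar u)$.

Jaeger [8] proved a convergence law for networks with "exponentially convergent" combination functions, a class that excludes Mean. Koponen and Weitkämper [12, 13] proved laws for classes that include Mean and exclude NoisyOR. Averages together with maxima are treated in [12] and, on random graphs, in [1, 3]. Koponen [11] allows a fixed background structure of bounded degree. The closest result to our question is due to Weitkämper [18], who shows for a related formalism that convergence is uniform in the parameters. In all these results the probabilities are determined by a fixed precise specification. None of them allows optimization over a separate parameter for each ground atom. For relational credal networks, Cozman and Mauá [5] studied the complexity of inference in a given domain.

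Convergence is known to fail for logics with set quantifiers [10] or with exact comparison of cardinalities [6]. Probability formulas offer neither, and Theorem 1 below shows that all our precise networks converge. The failures we find are due to imprecision alone.

## 3 INTERVAL ASSESSMENTS AND "CHAINS"

As in [5], we place imprecision at the roots. A *relational credal network* is a network in which some root relations $r$, called *imprecise*, carry an interval $[a_r,b_r]$ instead of a formula. This covers separately specified interval tables with a fixed number of parents: introduce one imprecise root per row of the table, and let the formula select the relevant row. It also covers imprecise NoisyOR links.

The *width* of the network is $w=\max_r(b_r-a_r)$. The network is *interior* if all its intervals lie in $[\kappa,1-\kappa]$ for some $\kappa>0$. Formulas in an interior network may still take the values 0 and 1.

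A *selection* $\theta$ gives each ground atom $\alpha$ of each imprecise relation $r$ a probability $\theta_\alpha\in[a_r,b_r]$, and so defines a measure $P_\theta$. The *strong extension* is the convex hull of these measures. A selection is *constant* if $\theta_\alpha$ depends only on the relation of $\alpha$. A constant selection is an ordinary relational Bayesian network, and it makes sense for all $n$.

Fix a query $Q$ and evidence $E$, both Boolean combinations of ground atoms with arguments in $[m]$. We assume that the probability of $E$ does not tend to zero under some constant selection. We consider only $n\ge2$ that are at least twice the sum of $m$ and the number of variables in the formulas. The *upper probability* $\overline P_n(Q|E)$ is the supremum of $P(Q|E)$ over the measures in the strong extension with $P(E)>0$. Equivalently, it is the supremum over selections. The *lower probability* is $\underline P_n(Q|E)=1-\overline P_n(\neg Q|E)$.

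The *dependency graph* has a vertex for each relation and for each occurrence of a subformula. Its edges go from $r$ to the atoms $r(\bar x)$, from immediate subformulas to the formula they build, and from $F_r$ to $r$. It is acyclic. A **chain** is a directed path of the form

$$\text{imprecise relation of arity}\ge2\ \longrightarrow\cdots\longrightarrow\ \mathrm{Mean}\{\cdot\}\ \longrightarrow\cdots\longrightarrow\ \mathrm{Max}\{\cdot\}\text{ or }\mathrm{Min}\{\cdot\}.$$

The two-argument operations $\max$ and $\min$ do not count as Max and Min.

## 4 INFERENCES IN LARGE DOMAINS

Write $\varepsilon_n=\ln n/\sqrt n$. In the next two theorems, $C$ is a constant computable from the formulas, $\kappa$ and $m$.

**Theorem 1** *In an interior network, every constant selection $p$ has a limit $P_\infty(Q|E)=\lim_n P_p(Q|E)$. Both $\underline P_n(Q|E)$ and $\overline P_n(Q|E)$ lie within $C(w+\varepsilon_n)$ of this limit.*

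Thus the imprecision of many ground atoms does not accumulate. The theorem does not say that the endpoints settle down.

**Theorem 2** *In an interior network without chains, $\underline P_n(Q|E)$ and $\overline P_n(Q|E)$ converge, and each is within $C\varepsilon_n$ of its limit. If the intervals have rational endpoints, the limits are computable real numbers.*

To describe what chains can do, take a first-order sentence $\varphi$ with symbols $E_1,\dots,E_J$ of arity $2k$ that asserts, among other things, that each $E_j$ is an equivalence relation on $k$-tuples. Call the set of sizes of its finite models a *$k$-spectrum*. For example, "all classes have two elements" shows that the even numbers form a 1-spectrum.

Every first-order spectrum agrees with some $k$-spectrum for $n\ge2$. Indeed, we may assume that all symbols are $k$-ary relations, and replace each $R(\bar x)$ by $E_R(\bar x,\bar y_R)\wedge y'_R=y''_R$, with the new variables existentially quantified in front. By the theorem of Jones and Selman [9], the first-order spectra are exactly the sets in NE, that is, the sets whose members $n$ can be recognized nondeterministically in time polynomial in $n$.

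**Theorem 3** *From a sentence with $k$-spectrum $S$ one can compute a rational $\beta>0$ and a network with three relations: an imprecise root $r$ of arity $k+1$, a binary root $t$ with probability $1/2$, and a proposition $q$ whose formula does not use NoisyOR. For every interval $[a,b]\subseteq[0,1]$ assigned to $r$,*

$$\underline P_n(q)=\tfrac12+o(1),\qquad \overline P_n(q)=\tfrac12+\beta\,(b-a)\,\mathbf 1_S(n)+o(1).$$

*Under every constant selection the probability of $q$ tends to $1/2$.*

The formulas and $\beta$ do not depend on the interval. Hence one fixed network diverges under every positive amount of imprecision, and by Theorem 1 its oscillation has the largest possible order in $w$. As $\mathrm{Min}\{G\mid z\}=1-\mathrm{Max}\{1-G\mid z\}$, Theorems 2 and 3 give a complete classification.

**Corollary 1** *Fix a subset of $\{\mathrm{NoisyOR},\mathrm{Max},\mathrm{Min},\mathrm{Mean}\}$ and a bound on the arity of imprecise relations. Inferences converge in all interior networks within these limits if and only if the bound is at most one, or Mean is excluded, or both Max and Min are excluded.*

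Section 6.3 shows that limits are uncomputable in the remaining case. Section 6.4 shows that Theorems 1 and 2 both need the network to be interior.

## 5 CONVERGENCE BASED ON LOCAL VALUES

Throughout this section the network is interior, and inductions follow the dependency graph. The letters $C$ and $c$ denote positive constants that depend only on the formulas, $\kappa$ and $m$, and may change from line to line. Each is obtained effectively from the previous ones.

We approximate each formula by a function of the atoms among its arguments. This is the method of aggregate elimination [1, 8, 12], except that the approximation must now depend on the selection and on the identity of the arguments.

### 5.1 LOCAL VALUES

Let $R(F)$ be the set of relations with a path to $F$; it is closed under taking parents. A *diagram* on $A\subseteq[n]$, over such a set of relations, assigns truth values to all their ground atoms with arguments in $A$. Diagrams and tuples are restricted without mention when a formula needs only part of them.

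If $\bar u$ is a tuple whose set of entries is $A$, and $\sigma$ is a diagram on $A$, the *type* of $(\bar u,\sigma)$ is its isomorphism class. An *extension* of $\sigma$ by $z\notin A$ is a diagram $\tau$ on $A\cup\{z\}$ that agrees with $\sigma$. Its type is that of $(\bar uz,\tau)$. Each $z$ has exactly one extension of each such type.

For a selection $\theta$ and a diagram $\sigma$ over $R(F)$, we define the *local value* $F^\theta(\bar u,\sigma)$ recursively. Constants, atoms, equalities and the first three operations are evaluated as usual.

For a ground atom $\alpha=r(\bar v)$ of a diagram $\tau$, put $p_\alpha=\theta_\alpha$ if $r$ is imprecise, and $p_\alpha=F_r^\theta(\bar v,\tau)$ otherwise. The *weight* of $\alpha$ is $p_\alpha$ if $\alpha$ is true in $\tau$, and $1-p_\alpha$ if it is false. For an extension $\tau$ by $z$, let $K^\theta(z,\tau)$ be the product of the weights of the atoms that contain $z$. Summing out relations in reverse topological order gives $\sum_\tau K^\theta(z,\tau)=1$. Call $\tau$ *possible* if $K^\theta(z,\tau)>0$.

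For $F=M\{G\mid z\}$, the local value $F^\theta(\bar u,\sigma)$ is:

- for Mean, $\ \operatorname{avg}_{z\notin A}\sum_\tau K^\theta(z,\tau)\,G^\theta(\bar uz,\tau)$;
- for Max or Min, the maximum or minimum of $G^\theta(\bar uz,\tau)$ over $z\notin A$ and possible $\tau$;
- for NoisyOR, 1 if $G^\theta(\bar uz,\tau)>0$ for some $z\notin A$ and possible $\tau$, and 0 otherwise.

Finally, for a diagram $\sigma$ on $[m]$ over all relations, let $\mu^\theta(\sigma)$ be the product of the weights of all its atoms. This is a probability distribution.

Say that $F$ is *flat* for $\theta$ if its local values at any two pairs of the same type differ by at most $C/n$.

**Lemma 1**

*(a) Each local value is 0, is 1, or lies in $[c,1-c]$. Which case occurs depends only on the formula and the type, and not on $\theta$ or $n$. Hence each $K^\theta(z,\tau)$ and each $\mu^\theta(\sigma)$ is either 0 or at least $c$, according to the type alone.*

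*(b) For a constant selection, local values depend only on the type, and not on $n$.*

*(c) In a network without chains, the argument of every Max and Min is flat for every selection.*

*Proof.* (a) Use induction. The claim is clear for constants, atoms, equalities, $\max$ and $\min$. For $F=F_1F_2+(1-F_1)F_3$, use this expression together with

$$1-F=F_1(1-F_2)+(1-F_1)(1-F_3).\tag{1}$$

Now let $F=M\{G\mid z\}$. Imprecise atoms have weight at least $\kappa$. So by induction the possibility of $\tau$ depends only on its type, and possible extensions have $K^\theta\ge c$. This settles Max, Min and NoisyOR. A Mean is 0 if $G^\theta$ vanishes on all possible types, and is at least $c^2$ otherwise. The same holds for its complement.

(b) This follows by induction, since each average has equal terms.

(c) Call $F$ *plain* if no path from an imprecise relation of arity at least two to $F$ contains a Mean, counting $F$ itself. Every formula with a path to a plain formula is plain. Without chains, all arguments of Max and Min are plain. We show by induction that plain formulas are flat.

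The first three operations are Lipschitz, and Max, Min and NoisyOR preserve flatness by (a). If $F$ is a plain Mean, all imprecise relations in $R(F)$ have arity at most one. Take two pairs of the same type, on sets $A$ and $A'$, and take $z\notin A\cup A'$. In corresponding extensions by $z$, the imprecise atoms that contain $z$ are the same atoms $r(z)$, so they have the same weights. The other weights and the values of $G^\theta$ agree within $C/n$ by induction. The elements of $A\cup A'$ affect the averages by $O(1/n)$. QED

### 5.2 CONCENTRATION

Write $\omega$ for the random truth assignment to all ground atoms, and $F(\bar u)$ for the actual value of $F$ in $\omega$. An event is *overwhelming* if it fails with probability at most $C\exp(-c\ln^2n)$. An intersection of polynomially many such events is overwhelming. We use Hoeffding's inequality: an average of $N$ independent $[0,1]$-valued variables deviates from its mean by more than $s$ with probability at most $2e^{-2Ns^2}$.

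**Lemma 2** *Let $\theta$ and $\eta$ be selections on $[n]$, and suppose that $\eta$ is constant or that the network has no chains. Put $\Delta=\max_\alpha|\theta_\alpha-\eta_\alpha|+\varepsilon_n$. Then $|P_\theta(\sigma)-\mu^\eta(\sigma)|\le C\Delta$ for every diagram $\sigma$ on $[m]$.*

*Proof.* We may assume that $\Delta$ is below a small constant, as otherwise the bound holds after enlarging $C$. We prove by induction that, for each subformula $F$, the following event is overwhelming under $P_\theta$: for all $\bar u$,

$$|F(\bar u)-F^\eta(\bar u,\omega)|\le\begin{cases}Ce^{-cn}&\text{if }F^\eta(\bar u,\omega)\in\{0,1\},\\ C\Delta&\text{in all cases.}\end{cases}\tag{2}$$

The first three operations preserve the second bound because they are Lipschitz. For $\max$ and $\min$ the first bound is immediate. If $F_1F_2+(1-F_1)F_3$ has local value 0, each of its two products has a factor with local value 0, and the actual value of that factor is exponentially small. For local value 1, use (1).

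Now let $F=M\{G\mid z\}$. We know (2) for $G$ and for every $F_r$ with $r\in R(F)$. For the set $A$ of entries of $\bar u$, write $\omega_z$ for the restriction of $\omega$ to $A\cup\{z\}$.

*Step 1: only possible extensions occur.* Let $r\in R(F)$ have a formula. The event (2) for $F_r$ is determined by the relations that precede $r$. On that event, an atom of $r$ takes a truth value of weight zero with conditional probability at most $Ce^{-cn}$. Imprecise atoms never have weight zero. So, overwhelmingly, all $\omega_z$ are possible.

*Step 2: averages concentrate.* Fix $A$, a diagram $\sigma$ on $A$, and a nonrandom function $g(z,\tau)\in[0,1]$. We claim that, overwhelmingly, if $\omega$ agrees with $\sigma$ then

$$\Big|\operatorname{avg}_{z\notin A}g(z,\omega_z)-\operatorname{avg}_{z\notin A}\sum_\tau K^\eta(z,\tau)\,g(z,\tau)\Big|\le C\Delta.\tag{3}$$

We prove this for diagrams over each initial segment of $R(F)$ in topological order. The empty segment is trivial. Let $r$ be the last relation of the segment. Condition on the earlier relations and on the atoms of $r$ inside $A$. The terms $g(z,\omega_z)$ then depend on disjoint sets of independent atoms. So their average is within $\varepsilon_n$ of its conditional mean, except with probability $2e^{-\ln^2n}$.

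The conditional probabilities of the atoms of $r$ are within $C\Delta$ of the numbers $p_\alpha$ defined from $\eta$. This holds by the definition of $\Delta$ if $r$ is imprecise, and on the event (2) for $F_r$ otherwise. The conditional mean of $g(z,\omega_z)$ is therefore within $C\Delta$ of $g'(z,\omega_z)$, where $g'$ is obtained from $g$ by summing out the atoms of $r$ that contain $z$ against their weights. The function $g'$ is nonrandom and involves only the earlier relations. Applying the claim to $g'$ proves (3).

*Step 3: all possible types occur often.* Apply (3) to the indicator of each type. By Lemma 1(a), and since $\Delta$ is small, each possible type is realized by at least $cn$ elements $z$. Overwhelmingly, this holds for all $\bar u$ and $\sigma$ at once.

We can now prove (2) for $F$.

- **Mean.** Apply (2) to $G$, and then (3) with $g(z,\tau)=G^\eta(\bar uz,\tau)$. If the local value of $F$ is 0 or 1, then $G^\eta$ has that value on all possible extensions, and Step 1 gives the exponential bound.
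- **Max and Min.** By Steps 1 and 3, the realized types are exactly the possible ones. By Lemma 1(b,c), $G$ is flat for $\eta$. So the extremum of $G^\eta(\bar uz,\omega)$ over $z$ is within $C/n$ of $F^\eta(\bar u,\omega)$. By Lemma 1(a), the two are equal when the latter is 0 or 1. Now apply (2) to $G$.
- **NoisyOR.** If the local value is 0, Step 1 gives $F(\bar u)\le nCe^{-cn}$. If it is 1, Step 3 and Lemma 1(a) give $cn$ terms with actual value at least $c/2$. Then $1-F(\bar u)\le(1-c/2)^{cn}$.

This completes the induction. Finally, reveal the relations in topological order. Suppose that the relations before $r$ agree with $\sigma$ on $[m]$ and, if $r$ has a formula, that (2) holds for $F_r$. Then the conditional probability that $r$ also agrees with $\sigma$ is within $C\Delta$ of the product of the weights of its atoms in $\sigma$. Induction over the relations gives the lemma. QED

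*Proof of Theorem 1.* By Lemma 1(b), $\mu^p$ does not depend on $n$. By Lemma 2 with $\theta=\eta=p$, it is the limit of the marginals of $P_p$. Our assumption on $E$ and Lemma 1(a) then give $\mu^\theta(E)\ge c$ for all selections $\theta$. For any two measures $P$ and $\mu$ that give $E$ positive probability,

$$|P(Q|E)-\mu(Q|E)|\le\frac{|P(Q\wedge E)-\mu(Q\wedge E)|+|P(E)-\mu(E)|}{\mu(E)}.\tag{4}$$

Apply Lemma 2 with $\eta=p$ and arbitrary $\theta$. QED

### 5.3 RESAMPLING THE DOMAIN

We move selections between domains by sampling, as is done for dense graphs [14].

**Lemma 3** *In a network without chains, for every selection $\theta$ on $[n]$ and every $n'$ there is a selection $\theta'$ on $[n']$ with $\sum_\sigma|\mu^{\theta'}(\sigma)-\mu^\theta(\sigma)|\le C\zeta$, where $\zeta=n^{-1/2}+n'^{-1/2}$.*

*Proof.* Let $\pi:[n']\to[n]$ fix each element of $[m]$ and send the other elements to independent uniform elements of $[n]$. Put $\theta'_{r(\bar v)}=\theta_{r(\pi\bar v)}$. Let $I_A$ be the indicator that $\pi$ is injective on $A$; in that case $\pi$ carries a diagram $\sigma$ on $A$ to a diagram $\pi\sigma$. We show by induction that, for all $F$, $\bar u$ and $\sigma$,

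$$\mathbb E\Big[I_A\,\big|F^{\theta'}(\bar u,\sigma)-F^\theta(\pi\bar u,\pi\sigma)\big|\Big]\le C\zeta.\tag{5}$$

Constants, atoms and equalities have equal values on both sides, and so does NoisyOR, by Lemma 1(a). The first three operations are Lipschitz.

For Max and Min, fix one $z\notin A\cup[m]$. Except with probability $|A|/n$ we have $\pi z\notin\pi A$. By Lemma 1(c), the two local values are then within $C\zeta$ of the extrema over possible extensions by $z$ and by $\pi z$ alone. These extensions correspond under $\pi$, by Lemma 1(a), and there are boundedly many. Apply (5) to $G$.

For Mean, define

$$h(y)=\sum_\tau K^\theta(y,\tau)\,G^\theta((\pi\bar u)y,\tau)\quad\text{for }y\notin\pi A,$$

where $\tau$ ranges over the extensions of $\pi\sigma$ by $y$. Put $h(y)=0$ for $y\in\pi A$. Let $h'(z)$ be the term of $z$ in the average that defines $F^{\theta'}(\bar u,\sigma)$. Corresponding imprecise atoms have equal weights, and (5) applies to the other weights and to $G$. Hence

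$$\mathbb E\big[I_A\,|h'(z)-h(\pi z)|\big]\le C\zeta+|A|/n\qquad\text{for }z\notin A\cup[m].$$

Given the values of $\pi$ on $A$, these variables $h(\pi z)$ are independent, lie in $[0,1]$, and have mean within $|A|/n$ of $F^\theta(\pi\bar u,\pi\sigma)$. Their average has standard deviation $O(n'^{-1/2})$. The elements of $[m]$ contribute $O(1/n')$. This proves (5).

As $\pi$ fixes $[m]$, (5) bounds the expectation of $\sum_\sigma|\mu^{\theta'}(\sigma)-\mu^\theta(\sigma)|$ by $C\zeta$. So some $\pi$ meets the bound. QED

*Proof of Theorem 2.* Combine Lemma 3 with Lemma 2, applied at both sizes with equal selections, and use (4). This gives

$$\overline P_{n'}(Q|E)\ge\overline P_n(Q|E)-C(\varepsilon_n+\varepsilon_{n'}).$$

The same holds with $n$ and $n'$ exchanged. So the sequence is Cauchy, and letting $n'\to\infty$ gives the rate. Each $\overline P_n(Q|E)$ is a maximum over the finitely many selections that use only endpoints, so the limit is computable. Lower probabilities follow by negating $Q$. QED

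## 6 DIVERGENCE BASED ON PLANTED CODES

The idea behind Theorem 3 is that a selection can transmit a model of $\varphi$ through the noisy relation $r$. The difficulty is to decode it with one formula that works for every interval and loses only a constant factor of $b-a$. We use Mean only to mark a few small sets, and we do the decoding in first-order logic, which loses nothing.

Small subsets of a random structure were used to gain expressive power in [10, 16]. The decoder is a form of approximate counting in constant depth, in the spirit of Ajtai [2].

### 6.1 DECODING IN FIRST-ORDER LOGIC

Let $L=J+2$ and introduce temporary unary predicates $U_1,\dots,U_L$. For $i=1,2$ define

$$z\sim_i y\ :\iff\ \forall v\,\big(U_{J+i}(v)\to(t(z,v)\leftrightarrow t(y,v))\big).$$

Let $\psi$ be the sentence obtained from $\varphi$ by replacing each $E_j(\bar x,\bar x')$ with

$$\bar x=\bar x'\ \vee\ \exists y_1\,\forall y_2\,\exists z\,\big(U_j(z)\wedge r(\bar x,z)\wedge r(\bar x',z)\wedge z\sim_1y_1\wedge z\sim_2y_2\big).\tag{6}$$

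If $\psi$ holds in any structure on $[n]$, then (6) defines a model of $\varphi$, so $n\in S$. The next lemma is a converse.

**Lemma 4** *Fix $a<b$. For large $n\in S$ there are disjoint nonempty sets $U_1,\dots,U_L$ of total size $o(n)$, and a random choice of the parameters $\theta_{r(\bar u,z)}\in\{a,b\}$ for $z\in U_1\cup\dots\cup U_J$, under which $\psi$ holds with probability $1-o(1)$.*

*Proof.* Fix a model of $\varphi$ on $[n]$. Put $w=b-a$ and

$$\lambda=\Big(\frac{a+b}2\Big)^2+\frac{w^2}8,\qquad \gamma=\frac{w^2}{16\lambda},\qquad h=\Big\lfloor\frac{\log_2n}4\Big\rfloor,\qquad T=2^h,\qquad N=\Big\lceil\frac{T^2\ln T}{\lambda}\Big\rceil.$$

Choose disjoint sets with $|U_j|=N$ for $j\le J$ and $|U_{J+1}|=|U_{J+2}|=h$. Note that $N=\Theta(\sqrt n\ln n)$. For each $j\le J$, each class of $E_j$ and each $z\in U_j$, draw an independent uniform element of $\{a,b\}$. Use it as $\theta_{r(\bar u,z)}$ for all $\bar u$ in the class.

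Fix $j$ and $\bar u\ne\bar u'$, and let $X=\{z\in U_j:r(\bar u,z)\wedge r(\bar u',z)\}$. Over the joint randomness of $\theta$ and $r$, the elements of $U_j$ enter $X$ independently. They do so with probability $(a^2+b^2)/2=\lambda+w^2/8$ if the tuples are equivalent, and with probability $((a+b)/2)^2=\lambda-w^2/8$ if they are not. By Hoeffding's inequality, except with probability $e^{-\Omega(N)}$,

$$|X|\ge(1+\gamma)T^2\ln T\ \text{ in the first case},\qquad |X|\le(1-\gamma)T^2\ln T\ \text{ in the second}.$$

The values of $t(z,\cdot)$ on $U_{J+1}$ and on $U_{J+2}$ place each element $z$ in a row and a column of a $T\times T$ grid. These cells are uniform, independent of each other, and independent of $r$. Except with probability $2T(1-1/T)^n$, every row and every column contains an element of $[n]$. In that case (6) says that some row is *full*, meaning that each of its cells contains an element of $X$.

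Condition on $X$. The cell counts are distributed as independent Poisson variables of mean $|X|/T^2$, conditioned on their sum being $|X|$. That condition has probability at least $1/(e\sqrt n)$. So we may compute with independent Poisson counts at the cost of a factor $e\sqrt n$ [15].

In the first case a cell is empty with probability at most $T^{-1-\gamma}$. A row then fails to be full with probability at most $T^{-\gamma}$, and all rows fail with probability at most $T^{-\gamma T}$.

In the second case a cell is empty with probability at least $T^{-1+\gamma}$. Some row is then full with probability at most $T\exp(-T^\gamma)$.

All these error probabilities are smaller than every inverse power of $n$. A union bound over the at most $Jn^{2k}$ choices of $j,\bar u,\bar u'$ shows that (6) defines the chosen model with probability $1-o(1)$. QED

### 6.2 FROM THE SENTENCE TO A PROBABILITY FORMULA

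Call a real-valued expression $H$ *scalable* if $\frac12+sH$ equals a probability formula for some rational $s>0$. Mixing with the constant $\frac12$ shows that every smaller positive rational $s$ works as well. Every probability formula $F$ is scalable, since $\frac12+\frac12F=F\cdot1+(1-F)\cdot\frac12$.

Scalable expressions are closed under negation (take the complement), under sums (take the average) and under rational multiples. They are also closed under maxima and minima, of two terms or over the whole domain, because increasing affine maps commute with these operations. In particular they are closed under absolute values. All these steps are effective.

*Proof of Theorem 3.* Define the scalable expressions

$$d(x)=\mathrm{Mean}\{r(x,\dots,x,z)\mid z\},\qquad d_-=\min_xd(x),\qquad d_+=\max_xd(x),$$

$$g=\frac{d_+-d_-}{2L},\qquad s_i(x)=g-\big|d(x)-d_--2ig\big|\quad(1\le i\le L).$$

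Give each subformula $\chi$ of $\psi$ a score $\rho_\chi$. The atom $U_i(x)$ has score $s_i(x)$. Every other atom has score $1$ if it is true and $-1$ if it is false. Negation changes the sign, $\wedge$ and $\forall$ take minima, and $\vee$ and $\exists$ take maxima. Interpret $U_i$ as $\{x:s_i(x)>0\}$. Induction on $\chi$ gives two facts:

1. A formula with positive score is true, and a formula with negative score is false.
2. If all atoms have scores of absolute value at least $s$, then so do all formulas.

Put

$$H=\max\big(0,\min(g,\rho_\psi)\big),\qquad F_q=\tfrac12+s_0H,\qquad\beta=\frac{s_0}{2L},$$

where $s_0$ witnesses that $H$ is scalable. None of this involves $a$ or $b$. Let $w=b-a$.

*Sizes outside $S$.* If $n\notin S$, then $\psi$ is false however its symbols are interpreted. So $\rho_\psi\le0$, and $F_q=\frac12$ identically.

*Bounds for all sizes.* We always have $0\le H\le g$. By Hoeffding's inequality, with probability $1-o(1)$ every $d(x)$ is within $\varepsilon_n$ of its mean, uniformly over selections. These means lie in $[a,b]$, so $H\le w/(2L)+o(1)$. Hence $\frac12\le P_\theta(q)\le\frac12+\beta w+o(1)$. For a constant selection the means are all equal, so $P_\theta(q)\to\frac12$. This also settles the case $a=b$.

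*Sizes in $S$.* Let $a<b$, and take the sets and the random parameters of Lemma 4. Put $\ell(x)=i$ for $x\in U_i$, and $\ell(x)=0$ outside these sets. Complete the selection by

$$\theta_{r(\bar u,z)}=a+w\,\ell(u_1)/L\qquad\text{for }z\notin U_1\cup\dots\cup U_J.$$

With the $U_i$ interpreted as the chosen sets, $\psi$ does not depend on these atoms, so Lemma 4 still applies.

The chosen sets have size $o(n)$. So with probability $1-o(1)$ we have $d(x)=a+w\ell(x)/L+o(1)$, uniformly in $x$. Both $\ell=0$ and $\ell=L$ occur, which gives $d_-=a+o(1)$ and $g=w/(2L)+o(1)$. It follows that $s_i(x)=w/(2L)+o(1)$ for $x\in U_i$, and that $s_i(x)\le-w/(2L)+o(1)$ for all other $x$.

The scores therefore recover the chosen sets. By Lemma 4 and the two facts, $\rho_\psi\ge w/(2L)-o(1)$ with probability $1-o(1)$. Thus $F_q\to\frac12+\beta w$ in probability along $S$. A mixture of selections belongs to the strong extension, so this is the required lower bound on $\overline P_n(q)$. QED

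The class NE is hard to improve here. Suppose that a network with rational endpoints has upper probabilities that separate a set $S$ from its complement by a constant gap. Then membership of $n$ in $S$ can be certified by a selection of endpoints and checked by sampling, in time polynomial in $n$. This is a Merlin–Arthur protocol, so $S\in\mathrm{NE}$ if $\mathrm{MA}=\mathrm{NP}$.

### 6.3 UNCOMPUTABLE LIMITS

If the formula may depend on the interval, the oscillation can be made almost total.

**Corollary 2** *Fix rationals $0<a<b<1$ and $0<\epsilon<1/2$, and consider networks with a single imprecise relation, whose interval is $[a,b]$.*

*(a) For every $S\in\mathrm{NE}$ there is such a network in which, for large $n$, the interval $[\underline P_n(q),\overline P_n(q)]$ contains $[\epsilon,1-\epsilon]$ if $n\in S$ and is a single point below $\epsilon$ if $n\notin S$.*

*(b) Even when the imprecise relation is binary, it is undecidable whether $\overline P_n(q)$ converges. Given the promise that it converges, no algorithm distinguishes a limit below $\epsilon$ from a limit above $1-\epsilon$.*

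*Proof.* (a) Let $w=b-a$. Let $B(x)$ be the probability that $\nu$ independent trials with success probability $x$ yield at least $\nu(1+\beta w)/2$ successes. This polynomial is increasing. By Hoeffding's inequality we can compute $\nu$ such that $B(\frac12)<\epsilon$ and $B(\frac12+\beta w)>1-\epsilon$. The decision tree of the trials writes $B(F_q)$ as nested convex combinations, so it is a probability formula.

Use $B(F_q)$ in place of $F_q$. By the proof of Theorem 3, the inferred interval is $\{B(\frac12)\}$ outside $S$, and it tends to $[B(\frac12),B(\frac12+\beta w)]$ along $S$.

(b) By Trakhtenbrot's theorem [17], it is undecidable whether a sentence $\chi$ about one binary relation $R$ has a finite model. Relativize $\chi$ to the set $\{x:E_3(x,y_0)\}$, replace $R(x,y)$ by

$$\exists z\,\big(\neg E_3(z,y_0)\wedge E_1(x,z)\wedge E_2(y,z)\big),$$

quantify $y_0$ existentially, and add the equivalence axioms. A finite model of the resulting sentence yields one of $\chi$.

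Conversely, take a finite model of $\chi$ and make its elements one class of $E_3$. For each pair $(x,y)\in R$, add an element to the $E_1$-class of $x$ and to the $E_2$-class of $y$. Then add any number of elements that are equivalent only to themselves. This gives models of all large sizes.

So the 1-spectrum is cofinite if $\chi$ has a finite model, and empty otherwise. The network of part (a) converges in both cases, to $B(\frac12+\beta w)$ and to $B(\frac12)$ respectively. Finally, add a fourth equivalence relation whose classes must have two elements. The new network converges if and only if $\chi$ has no finite model. QED

### 6.4 INTERVALS THAT TOUCH ZERO

Intervals of the form $[0,w]$ are natural for leak probabilities [4]. They allow a selection to produce a small set directly, without any Mean. The following argument adapts [10, 16].

**Proposition 1** *There is a network without Mean, whose only imprecise relation is unary, with the following property. For every interval $[0,w]$ with $w>0$, the inferred interval for a proposition $q$ tends to $[0,1]$ along one sequence of sizes and to $\{0\}$ along another.*

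*Proof.* Let $s$ be the unary relation, and let $t$ be a ternary root with probability $\frac12$. For $X\subseteq[n]$ put $t_z^X=\{(x,y)\in X^2:t(x,y,z)\}$. Call $X$ *shattered* if every subset of $X^2$ equals some $t_z^X$. This is first-order expressible, since it holds exactly when the family of sets $t_z^X$ is closed under changing one pair.

Call $X$ *good* if it is shattered, no $X\cup\{x\}$ with $x\notin X$ is shattered, and some $t_z^X$ is a perfect matching of $X$. Let $F_q$ be the truth value of the sentence "for some $z$, the set $\{x:s(x)\wedge t(x,x,z)\}$ is good."

Take $n=2^{k^2+k}$. No set with more than $k$ elements is shattered, because $2^{(k+1)^2}>n$. All sets with at most $k$ elements are shattered, except with probability at most $n^k2^{k^2}\exp(-2^k)=o(1)$. So, with probability $1-o(1)$, there are no good sets if $k$ is odd, and the good sets are exactly those of size $k$ if $k$ is even.

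For odd $k$ this gives $\overline P_n(q)\to0$. For even $k$, the selection $\theta\equiv0$ gives $\underline P_n(q)\to0$. Now take $\theta\equiv2k/n$. By Chebyshev's inequality, $k\le|s|\le k^2$ with probability $1-o(1)$. Given such an $s$, each $z$ independently cuts out a prescribed $k$-element subset of $s$ with probability at least $2^{-k^2}$. Hence $\overline P_n(q)\to1$ along even $k$. QED

## 7 EXAMPLE: THE *TWINS* NETWORK

Divergence does not need the machinery of Section 6 if we accept an amplitude quadratic in the width. Let $\mathtt{calls}(x,z)$ have probability in $[\frac12-h,\frac12+h]$. Let $D(x,y)$ be the Mean, over $z$, of the indicator that $\mathtt{calls}(x,z)$ and $\mathtt{calls}(y,z)$ differ. A second node $q$ measures whether everybody has a "twin" with distinctly similar calling habits:

$$F_q=\operatorname*{Min}_x\ \operatorname*{Max}_{y\ne x}\ \operatorname*{Min}_{v\ne x,y}\ \Big[\tfrac12\min\big(D(x,v),D(y,v)\big)+\tfrac12\big(1-D(x,y)\big)\Big].$$

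For a selection $\theta$, put $\langle x,y\rangle=\frac1n\sum_z(\theta_{\mathtt{calls}(x,z)}-\frac12)(\theta_{\mathtt{calls}(y,z)}-\frac12)$. By Hoeffding's inequality, with probability $1-o(1)$ we have $D(x,y)=\frac12-2\langle x,y\rangle+o(1)$ for all $x\ne y$. The bracket then equals

$$\tfrac12+\langle x,y\rangle-\max\big(\langle x,v\rangle,\langle y,v\rangle\big)+o(1).$$

In particular, every constant selection gives $q$ the limiting probability $\frac12$.

If $F_q>\frac12$, the population splits into pairs of mutual strict nearest neighbours. For odd $n$ this is impossible, so $\overline P_n(q)\to\frac12$ along odd sizes.

For even $n$, pair up the population and give each pair a common row of independent uniform parameters in $\{\frac12-h,\frac12+h\}$. Then $\langle x,y\rangle=h^2$ for twins. With probability $1-o(1)$, it is $o(1)$ for all other distinct $x,y$. This gives $q$ the probability $\frac12+h^2+o(1)$.

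No selection does better. We always have $|\langle x,y\rangle|\le h^2$ and $\sum_{x,v}\langle x,v\rangle\ge0$. So some $x$ has $\sum_v\langle x,v\rangle\ge0$, and for this $x$ and every $y$ we get $\max_{v\ne x,y}\langle x,v\rangle\ge-2h^2/(n-2)$.

With the assessment $[0.1,0.9]$, the upper probability of $q$ therefore tends to $0.66$ in even populations and to $0.5$ in odd ones.

## 8 CONCLUSION

The results fall into two groups.

The first group supports the use of relational credal networks in large domains. When assessments are kept away from 0 and 1, the width of an inference is asymptotically at most proportional to the width of the assessments (Theorem 1). If there are no chains, which can be checked by inspecting the formulas, all large domains give nearly the same interval, and its limit is computable (Theorem 2).

The second group shows that precise convergence laws do not carry over to strong extensions. One imprecise binary relation, with Mean and Max, is enough to make upper probabilities depend on the exact domain size, however narrow its interval (Theorem 3). It is also enough to make their limits uncomputable (Corollary 2).

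Our positive results do not cover imprecise nodes that have a separate interval for each configuration of an unbounded set of parents. The cumulative-synergy model of [4], applied to a whole population, is of this kind, and its behaviour in large domains is left open.
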